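\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[bookmarksnumbered, colorlinks, plainpages]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Systems of split variational inequality problems]
{The exact convergence condition and the optimal rate for systems of
split variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{MSC(2020): Primary: 47J20; Secondary: 47J25, 90C60, 03E15.}

\begin{abstract}
Kazmi proved that a projection algorithm converges strongly for a system of
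split variational inequality problems when each mapping is Lipschitz, each is
strongly monotone in its own variable, and the coupling is small. For any
number of blocks, we determine exactly which values of the constants allow a
convergent algorithm. When our condition holds, an explicit projection
algorithm converges strongly. This includes cases in which neither of the two
systems forming the split problem is quasimonotone, or has the solution as a
Minty point, in any inner product. When the condition fails, every method with
Borel rules, even a randomized one, almost surely fails to converge weakly to
the solution of some uniquely solvable problem. We also identify a number
$\tau_*$, computed from the constants, which is positive exactly when
uniqueness is guaranteed. For $0<\tau_*\le 1/4$ and a fixed number of blocks,
the optimal number of evaluations needed to reach accuracy $\varepsilon$ is of
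order $\tau_*^{-1}\log(1/\varepsilon)$, and our algorithm attains it.
\end{abstract}

\maketitle

\section{\bf Introduction}

An integer $m\ge2$ is fixed in what follows. The letters $H_1,\dots,H_{2m}$
denote real Hilbert spaces, and $C_s\subseteq H_s$ is always nonempty, closed
and convex. We put $H=H_1\times\dots\times H_m$, with the usual product inner
product. The index sets $N_1=\{1,\dots,m\}$ and $N_2=\{m+1,\dots,2m\}$ are
called the two \emph{levels}, and $j\sim s$ means that $j$ and $s$ are distinct
indices of the same level.

Given $h:H_1\to H_1$, the \emph{variational inequality problem} (VIP) asks for
$x\in C_1$ with
\begin{equation}\label{vip}
\ip{h(x)}{y-x}\ge0,\qquad\forall y\in C_1 .
\end{equation}
Equilibrium models with several agents lead to a \emph{system of variational
inequality problems} (SVIP), see Pang \cite{pang}. Here mappings
$F_i:H\to H_i$ are given, and one looks for $x\in C_1\times\dots\times C_m$
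with
\begin{equation}\label{svip}
\ip{F_i(x)}{y-x_i}\ge0,\qquad\forall y\in C_i,\ i\in N_1 .
\end{equation}
In the \emph{split variational inequality problem} (SpVIP) of Censor, Gibali
and Reich \cite{cgr}, one looks for a solution of one VIP whose image under a
bounded linear operator solves another.

Kazmi \cite{kaz} combined the two models into the \emph{system of split
variational inequality problems} (SSpVIP). We state it for $m$ blocks. For
each $s\le 2m$, let $F_s$ map the product of the spaces on the level of $s$
into $H_s$. Let $A_i:H_i\to H_{m+i}$, $i\in N_1$, be bounded and linear. For
$x\in H$ we always write
\[
x_{m+i}=A_ix_i\qquad(i\in N_1).
\]
Thus $F_s(x)$ stands for $F_s(x_1,\dots,x_m)$ if $s\in N_1$, and for
$F_s(x_{m+1},\dots,x_{2m})$ if $s\in N_2$. The SSpVIP asks for $x\in H$ with
\begin{equation}\label{ssp}
x_s\in C_s,\qquad \ip{F_s(x)}{y-x_s}\ge0,\qquad
\forall y\in C_s,\ s=1,\dots,2m .
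\end{equation}
Its solution set is denoted by $\Gamma$.

\medskip
\noindent{\it Some special cases:}

\noindent{\bf I.} For $m=2$, $(F_1,F_2,F_3,F_4)=(F,G,f,g)$ and
$(A_1,A_2)=(A,B)$, problem \eqref{ssp} is the one studied in \cite{kaz}.

\noindent{\bf II.} If $H_s=\{0\}$ for $s\in N_2$, it is SVIP \eqref{svip}.

\medskip
Theorem 3.1 of \cite{kaz} assumes that $\Gamma\neq\emptyset$, that each $F_s$
is Lipschitz and strongly monotone in its own variable, and that the constants
satisfy a list of inequalities. It concludes that a projection algorithm
converges strongly. Later work includes a version in semi-inner product spaces
\cite{kf}, again with sufficient conditions on the constants.

Two lines of research go further. For a single system \eqref{svip}, it is
enough that the matrix of coupling constants divided by monotonicity constants
have spectral radius below one; see Scutari, Facchinei, Pang and Palomar
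\cite{sfpp}. Recent sufficient conditions of this small-gain type are given in
\cite{sharma,qwc}, and the use of block weights to obtain monotonicity goes
back to Rosen \cite{rosen}. For the SpVIP, convergent methods are known when
both levels are monotone \cite{cgr} or pseudomonotone \cite{oam}. For a single
VIP, monotonicity can be replaced by the existence of a Minty point \cite{bd},
that is, a point $x^*\in C_1$ with $\ip{h(y)}{y-x^*}\ge0$ for all $y\in C_1$.
All these hypotheses concern one level at a time, and they are offered as
sufficient conditions.

We replace the inequalities of \cite{kaz} by a condition that is necessary and
sufficient (Theorem \ref{main}). It takes into account that an inequality of
one level can combine with an inequality of the other through the operators
$A_i$. It therefore covers problems that satisfy none of the hypotheses above
(Remark \ref{example}). Necessity is proved for all methods with Borel rules.
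This is a different kind of obstruction from the exponential lower bounds for
Lipschitz fixed point problems in finite dimensions \cite{hpv,dia}, because it
excludes convergence at any speed. We then prove that the linear rate of our
algorithm is optimal among deterministic methods, up to a factor in the
exponent depending only on $m$, whenever the margin $\tau_*$ defined below lies
in $(0,1/4]$ (Theorem \ref{lower} and Corollary \ref{complexity}). For $m=2$
the condition is written out in Corollary \ref{two}.

\section{\bf Iterative Algorithms}

We write $P_{C_s}$ for the metric projection onto $C_s$. A point $a\in C_s$
equals $P_{C_s}(u)$ exactly when
\begin{equation}\label{proj}
\ip{u-a}{y-a}\le0,\qquad\forall y\in C_s .
\end{equation}
So, for any $\rho_s>0$, a point $x$ solves \eqref{ssp} exactly when
$x_s=P_{C_s}(x_s-\rho_sF_s(x))$ for all $s$. We denote by $F_s(y;x)$ the value
obtained from $F_s(x)$ on replacing the argument $x_s$ by $y\in H_s$ and
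keeping the other arguments.

The algorithm uses the monotonicity constants $\alpha_s$, the Lipschitz
constants $\beta_s$ and the bounds $L_i\ge\|A_i\|$ of Definition \ref{class}
below. Choose weights $w_1,\dots,w_{2m}>0$, an integer $p\ge1$ and numbers
$t_n\in[0,1)$, and put
\[
\rho_s=\frac1{\alpha_s+\beta_s},\qquad
\gamma_i=\frac1{w_i+w_{m+i}L_i^2}.
\]

\begin{alg}\label{alg}
Start from any $x^0\in H$. Having $x^n$, compute for $s=1,\dots,2m$
\begin{align}
a^n_s&=P_{C_s}\big(x^n_s-\rho_sF_s(x^n)\big),\label{stepa}\\
b^n_s&=a^n_s-\rho_s\big[F_s(a^n_s;x^n)-F_s(x^n)-\alpha_s(a^n_s-x^n_s)\big].
\label{stepb}
\end{align}
For $i\in N_1$, let $y^n_i$ be the result of applying the map
\begin{equation}\label{stepc}
y\mapsto y+\gamma_i\big[w_i(b^n_i-y)+w_{m+i}A_i^*(b^n_{m+i}-A_iy)\big]
\end{equation}
$p$ times to $x^n_i$. Finally, put
\begin{equation}\label{stepd}
x^{n+1}=t_nx^0+(1-t_n)y^n .
\end{equation}
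\end{alg}

An iteration needs one projection onto each $C_s$ and two evaluations of each
$F_s$. The ingredients are known. Formulas \eqref{stepa}--\eqref{stepb} are a
blockwise variant of Tseng's forward-backward-forward step \cite{tseng}, with
the term $\alpha_sx_s$ treated implicitly. The map \eqref{stepc} is a weighted
Landweber step of the kind used in \cite{cgr,kaz}, and \eqref{stepd} is
Halpern's step \cite{halpern}.

\medskip
\noindent{\it A special case:} for $p=1$ and $t_n=0$ we obtain the following
scheme, which is the closest to that of \cite{kaz}.

\begin{alg}
Start from any $x^0\in H$, compute $b^n_s$ by \eqref{stepa}--\eqref{stepb},
and put
\[
x^{n+1}_i=x^n_i+\gamma_i\big[w_i(b^n_i-x^n_i)
+w_{m+i}A_i^*(b^n_{m+i}-A_ix^n_i)\big],\qquad i\in N_1 .
\]
\end{alg}

\begin{defn}\label{class}
Fix constants $0<\alpha_s\le\beta_s$ for $s\le2m$, $\epsilon_{sj}>0$ for
$j\sim s$, and $0\le l_i\le L_i$ with $L_i>0$ for $i\in N_1$. The class $\cP$
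consists of all problems \eqref{ssp}, in arbitrary real Hilbert spaces, such
that:
\begin{enumerate}
\item[(i)] $\ip{F_s(u)-F_s(v)}{u_s-v_s}\ge\alpha_s\|u_s-v_s\|^2$ whenever the
arguments $u,v$ of $F_s$ differ only in the component $s$;
\item[(ii)] $\|F_s(u)-F_s(v)\|\le\beta_s\|u_s-v_s\|
+\sum_{j\sim s}\epsilon_{sj}\|u_j-v_j\|$ for all arguments $u,v$ of $F_s$;
\item[(iii)] $l_i\|h\|\le\|A_ih\|\le L_i\|h\|$ for all $h\in H_i$.
\end{enumerate}
For $m=2$ and $l_1=l_2=0$ these are the assumptions made on the mappings in
\cite[Theorem 3.1]{kaz}.
\end{defn}

\begin{defn}\label{margin}
Put $\chi_s=\beta_s/\alpha_s\ge1$. Let $K$ be the $2m\times2m$ matrix with
$K_{sj}=\epsilon_{sj}/\alpha_s$ for $j\sim s$ and $K_{sj}=0$ otherwise. It has
two irreducible diagonal blocks $K^{(1)},K^{(2)}$, one for each level, and we
denote their spectral radii by $r_1,r_2$. Let
\[
\Lambda=\{z\in\R_+^{2m}:\ l_iz_i\le z_{m+i}\le L_iz_i\ \text{ for } i\in N_1\}.
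\]
The \emph{margin} $\tau_*$ of $\cP$ is the least $\tau\in\R$ for which some
nonzero $z\in\Lambda$ satisfies
\begin{equation}\label{tau}
(1-\tau\chi_s)z_s\le(Kz)_s,\qquad s=1,\dots,2m .
\end{equation}
\end{defn}

The least value exists. Indeed, the set of such $\tau$ contains $1$ and is
stable under increasing $\tau$. It is closed, since $z$ can be normalized. It
is bounded below, as one sees by applying \eqref{tau} to a largest component
of $z$.

\begin{defn}
Let $\tau\ge0$. Positive weights $w_s$ are \emph{$\tau$-admissible} if the
numbers $\omega_s=w_s/(1+\chi_s)$ satisfy
\begin{equation}\label{adm}
\sum_{s=1}^{2m}\omega_s\big(z_s^2-(Kz)_s^2\big)\ge
\frac\tau2\sum_{s=1}^{2m}w_sz_s^2,\qquad\forall z\in\Lambda .
\end{equation}
This is a convex condition on $w\in\R^{2m}$ which involves only the constants.
\end{defn}

\begin{defn}\label{method}
A \emph{method} has full knowledge of the constants, the spaces, the sets
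$C_s$ and the operators $A_i$. It learns about the mappings by evaluating one
$F_s$ at one argument at a time, and after $n$ evaluations it reports a point
$\hat x_n\in H$. It is \emph{deterministic} if the index, the argument and the
reported point are arbitrary functions of the earlier answers. It is
\emph{Borel} if, in separable spaces, they are Borel functions of the earlier
answers and of a random seed uniformly distributed in $[0,1]$.
\end{defn}

Algorithm \ref{alg}, reporting its latest iterate, is both deterministic and
Borel. Besides the Perron--Frobenius theorem, the minimax theorem and Minty's
lemma, we use two published results.

\begin{lem}[{\cite[Lemma 2.6]{sy}}]\label{sy}
Let $\phi_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and
$\phi_{n+1}\le(1-t_n)\phi_n+t_n\psi_n$ with $\psi_n\in\R$. Suppose that
$\limsup_k\psi_{n_k}\le0$ along every subsequence for which
$\liminf_k(\phi_{n_k+1}-\phi_{n_k})\ge0$. Then $\phi_n\to0$.
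\end{lem}

A \emph{tree} is a nonempty subset of the set $\N^{<\N}$ of finite sequences
that is closed under taking initial segments. A \emph{branch} is an infinite
sequence all of whose finite initial segments lie in the tree. The trees form
a closed subspace of the Cantor space $\{0,1\}^{\N^{<\N}}$.

\begin{lem}[{\cite[35.2]{kechris}; see also \cite{cd}}]\label{trees}
Every Borel set of trees that contains all trees with exactly one branch also
contains a tree with no branch.
\end{lem}

\section{\bf Results}

The estimates are stated in a norm adapted to Algorithm \ref{alg}. For
$i\in N_1$ put
\begin{gather*}
Q_i=w_iI+w_{m+i}A_i^*A_i,\qquad D_i=Q_i\big(I-(I-\gamma_iQ_i)^p\big)^{-1},\\
\delta=1-\max_{i\in N_1}\big(1-\gamma_i(w_i+w_{m+i}l_i^2)\big)^p\in(0,1].
\end{gather*}
The spectrum of the self-adjoint operator $\gamma_iQ_i$ lies in
$[\gamma_i(w_i+w_{m+i}l_i^2),1]$. Hence $D_i$ is well defined and
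$\delta D_i\le Q_i\le D_i$. Therefore
$\ip{h}{h'}_D=\sum_{i\in N_1}\ip{D_ih_i}{h_i'}$ is an equivalent inner product
on $H$, and
\begin{equation}\label{norms}
\delta\|h\|_D^2\le\sum_{s=1}^{2m}w_s\|h_s\|^2\le\|h\|_D^2,\qquad h\in H .
\end{equation}
Note that $\delta\to1$ as $p\to\infty$, and that increasing $p$ costs no
evaluations and no projections.

\begin{thm}\label{main}
Let $\cP$, $\tau_*$, $r_1$ and $r_2$ be as in Definitions \ref{class} and
\ref{margin}.
\begin{enumerate}
\item[(i)] Suppose that $\tau_*>0$, and let $0<\tau<\tau_*$. Then
$\tau$-admissible weights exist. Every solvable problem in $\cP$ has exactly
one solution $x^*$, and Algorithm \ref{alg} with such weights and $t_n=0$
satisfies
\[
\|x^n-x^*\|_D^2\le(1-\delta\tau/2)^n\,\|x^0-x^*\|_D^2 .
\]
\item[(ii)] Suppose that $\max\{r_1,r_2\}\le1$. Then $0$-admissible weights
exist. Use such weights, and let $t_n\in(0,1)$, $t_n\to0$, $\sum t_n=\infty$.
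For every solvable problem in $\cP$, the set $\Gamma$ is closed and convex,
and Algorithm \ref{alg} converges strongly to the point of $\Gamma$ nearest to
$x^0$ in the norm $\|\cdot\|_D$.
\item[(iii)] Suppose that $\tau_*\le0$ and $\max\{r_1,r_2\}>1$. Then every
nonempty closed subset of $\ell^2$ is carried by a linear isometry onto the
solution set of a problem in $\cP$. Moreover, for every Borel method there is
a problem in $\cP$, with $H_s=C_s=\ell^2$ and exactly one solution $x^*$, on
which $\hat x_n$ converges weakly to $x^*$ with probability zero.
\end{enumerate}
In particular, a Borel method that converges to a solution of every solvable
problem in $\cP$ exists if and only if
\begin{equation}\label{cond}
\tau_*>0\qquad\text{or}\qquad\max\{r_1,r_2\}\le1 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: an estimate for one block.} Let $x^*\in\Gamma$. We fix $n$ and
omit it from the notation. Put $z_s=\|x_s-x^*_s\|$, so that $z\in\Lambda$. We
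claim that
\begin{equation}\label{block}
\|b_s-x^*_s\|^2\le z_s^2-\frac{z_s^2-(Kz)_s^2+\|x_s-a_s\|^2}{1+\chi_s}.
\end{equation}
Fix $s$ and write $\alpha=\alpha_s$, $\beta=\beta_s$, $k=(Kz)_s$,
$h=x_s-x_s^*$, $d=a_s-x^*_s$ and
\[
e=F_s(a_s;x)-F_s(x)-\alpha(d-h).
\]
Expanding the square and using Definition \ref{class}(i),(ii) gives
\begin{equation}\label{e}
\|e\|^2\le(\beta^2-\alpha^2)\|h-d\|^2 .
\end{equation}
We have $\|F_s(x_s^*;x)-F_s(x^*)\|\le\alpha k$, and $\ip{F_s(x^*)}{d}\ge0$
because $a_s\in C_s$. Hence
\[
\ip{F_s(a_s;x)}{d}\ge\alpha\|d\|^2+\ip{F_s(x^*_s;x)}{d}
\ge\alpha\|d\|^2-\alpha k\|d\|\ge\frac\alpha2\big(\|d\|^2-k^2\big).
\]
By \eqref{proj} and \eqref{stepa},
$(\alpha+\beta)\ip{h-d}{d}\ge\ip{F_s(x)}{d}$. By the definition of $e$, this
is the same as
\[
\beta\ip{h-d}{d}\ge\ip{F_s(a_s;x)}{d}-\ip{e}{d}.
\]
The last two displays yield
\[
-2\ip ed\le\beta\big(\|h\|^2-\|d\|^2-\|h-d\|^2\big)-\alpha\|d\|^2+\alpha k^2 .
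\]
Since $b_s-x_s^*=d-e/(\alpha+\beta)$, we conclude with \eqref{e} that
\begin{align*}
(\alpha+\beta)\|b_s-x^*_s\|^2
&=(\alpha+\beta)\|d\|^2-2\ip ed+\frac{\|e\|^2}{\alpha+\beta}\\
&\le\beta\|h\|^2+\alpha k^2-\alpha\|h-d\|^2 .
\end{align*}
This is \eqref{block}.

\medskip
\emph{Step 2: an estimate for one iteration.} Put
\[
g_i=w_i(b_i-x_i)+w_{m+i}A_i^*(b_{m+i}-A_ix_i).
\]
The map \eqref{stepc} sends $x_i+v$ to $x_i+(I-\gamma_iQ_i)v+\gamma_ig_i$.
Therefore
\[
y_i-x_i=\gamma_i\sum_{k=0}^{p-1}(I-\gamma_iQ_i)^kg_i=D_i^{-1}g_i ,
\]
that is,
\begin{equation}\label{dual}
\ip{y-x}{h}_D=\sum_{s=1}^{2m}w_s\ip{b_s-x_s}{h_s},\qquad\forall h\in H .
\end{equation}
Taking $h=y-x$ and using the Cauchy--Schwarz inequality and \eqref{norms}, we
get
\begin{equation}\label{move}
\|y-x\|_D^2\le\sum_sw_s\|b_s-x_s\|^2 .
\end{equation}
Taking $h=x-x^*$ in \eqref{dual} now gives
\begin{align*}
\|y-x^*\|_D^2-\|x-x^*\|_D^2
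&\le\sum_sw_s\big(2\ip{b_s-x_s}{x_s-x_s^*}+\|b_s-x_s\|^2\big)\\
&=\sum_sw_s\big(\|b_s-x^*_s\|^2-z_s^2\big).
\end{align*}
If the weights are $\tau$-admissible with $\tau\ge0$, then \eqref{block},
\eqref{adm} and \eqref{norms} imply
\begin{equation}\label{fejer}
\|y^n-x^*\|_D^2\le\Big(1-\frac{\delta\tau}2\Big)\|x^n-x^*\|_D^2
-\sum_s\omega_s\|x^n_s-a^n_s\|^2 .
\end{equation}

\medskip
\emph{Step 3: proof of {\rm(i)}.} We pass to the variables $Z_s=z_s^2$. The set
\[
\Delta=\Big\{Z\in\R_+^{2m}:\ \sum_sZ_s=1,\quad
l_i^2Z_i\le Z_{m+i}\le L_i^2Z_i\ \text{ for } i\in N_1\Big\}
\]
is nonempty, compact and convex. The functions
\[
\varphi_s(Z)=(1-\tau\chi_s)Z_s-\sum_{j,k}K_{sj}K_{sk}\sqrt{Z_jZ_k}
=(1-\tau\chi_s)z_s^2-(Kz)_s^2
\]
are continuous, and they are convex because the geometric mean is concave.

Let $Z\in\Delta$. Since $\tau<\tau_*$, there is an $s$ with
$(1-\tau\chi_s)z_s>(Kz)_s\ge0$. Then $0<1-\tau\chi_s<1$, and so
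\[
(1-\tau\chi_s)z_s^2\ge(1-\tau\chi_s)^2z_s^2>(Kz)_s^2 .
\]
Thus $\min_\Delta\max_s\varphi_s>0$. By the minimax theorem there is a
probability vector $\omega$ with $\min_\Delta\sum_s\omega_s\varphi_s>0$. After
a small perturbation we may assume that all $\omega_s$ are positive. Put
$w_s=(1+\chi_s)\omega_s$. Since $\chi_s\omega_s\ge w_s/2$, homogeneity gives
\eqref{adm}.

For $t_n=0$ we have $x^{n+1}=y^n$, and the stated estimate follows from
\eqref{fejer}. It holds for every $x^*\in\Gamma$, so $\Gamma$ is a single
point.

\medskip
\emph{Step 4: proof of {\rm(ii)}.} Fix a level, and let $u,v>0$ be left and
right Perron vectors of its block of $K$. Put $\bar\omega_s=u_s/v_s$. For
$z\ge0$, the Cauchy--Schwarz inequality gives
\[
(Kz)_s^2\le(Kv)_s\sum_jK_{sj}\frac{z_j^2}{v_j}
\le v_s\sum_jK_{sj}\frac{z_j^2}{v_j}.
\]
Summing over the level, as in the Schur test, we obtain
\begin{equation}\label{schur}
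\sum_s\bar\omega_s(Kz)_s^2\le\sum_s\bar\omega_sz_s^2 .
\end{equation}
Adding these inequalities for the two levels shows that the weights
$(1+\chi_s)\bar\omega_s$ are $0$-admissible.

For two arguments $c,c'$ of $F_s$ and $z_j=\|c_j-c'_j\|$, Definition
\ref{class} gives
\[
\ip{F_s(c)-F_s(c')}{c_s-c'_s}\ge\alpha_s\big(z_s^2-z_s(Kz)_s\big)
\ge\frac{\alpha_s}2\big(z_s^2-(Kz)_s^2\big).
\]
By \eqref{schur}, the Lipschitz operator $\Phi=(\bar\omega_sF_s/\alpha_s)_s$
of each level is monotone. The inequalities of that level are equivalent to
the VIP for $\Phi$ on the product $C$ of its sets $C_s$. By Minty's lemma, the
solutions of this VIP are the points $\bar c\in C$ with
$\ip{\Phi(c)}{c-\bar c}\ge0$ for all $c\in C$. As the $A_i$ are bounded and
linear, $\Gamma$ is closed and convex.

The rest is the usual argument for Halpern's step. Take any $0$-admissible
weights, and let $x^*$ be the point of $\Gamma$ nearest to $x^0$ in
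$\|\cdot\|_D$. Put
\begin{gather*}
\phi_n=\|x^n-x^*\|_D^2,\qquad \psi_n=2\ip{x^0-x^*}{x^{n+1}-x^*}_D,\\
R_n=\sum_s\omega_s\|x^n_s-a^n_s\|^2 .
\end{gather*}
By \eqref{fejer}, \eqref{stepd} and induction, $\phi_n\le\phi_0$. Moreover,
\begin{equation}\label{halp}
\phi_{n+1}\le(1-t_n)\|y^n-x^*\|_D^2+t_n\psi_n
\le(1-t_n)(\phi_n-R_n)+t_n\psi_n .
\end{equation}

Consider a subsequence along which $\liminf(\phi_{n+1}-\phi_n)\ge0$. Along it,
$R_n\to0$ by \eqref{halp}. By \eqref{e} we have
$\|b^n_s-x^n_s\|\le2\|a^n_s-x^n_s\|$, so \eqref{move} and \eqref{stepd} give
$x^{n+1}-x^n\to0$ along it. Let $x^n\rightharpoonup\bar x$ along a further
subsequence. Then $a^n_s\rightharpoonup\bar x_s$, and so $\bar x_s\in C_s$.
For $c_s\in C_s$, inequality \eqref{proj} gives
\[
\rho_s\ip{F_s(x^n)}{c_s-a^n_s}\ge\ip{x^n_s-a^n_s}{c_s-a^n_s}\to0 .
\]
The values $F_s(x^n)$ are bounded. Hence on each level, using the components
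of $x^n$ and $\bar x$ on that level, monotonicity yields
\[
\ip{\Phi(c)}{c-\bar x}\ge\liminf\ip{\Phi(x^n)}{c-x^n}\ge0,
\qquad\forall c\in C .
\]
Thus $\bar x\in\Gamma$, and therefore $\ip{x^0-x^*}{\bar x-x^*}_D\le0$. It
follows that $\limsup\psi_n\le0$ along the original subsequence. Lemma
\ref{sy} gives $\phi_n\to0$.

\medskip
\emph{Step 5: prescribed solution sets.} Assume the hypotheses of (iii). We
first find $z\in\Lambda$ with
\begin{equation}\label{slack}
z\le Kz,\qquad z\ne Kz,\qquad\sum_{i\in N_1}z_i^2=1 .
\end{equation}
Since $\tau_*\le0$, some nonzero $z=(z',z'')\in\Lambda$, split according to
the levels, satisfies $z\le Kz$. The definition of $\Lambda$ forces $z'\ne0$.
Suppose that $z=Kz$. By the Perron--Frobenius theorem, $z'>0$ and $r_1=1$.
Hence $r_2>1$, and $z''=K^{(2)}z''$ forces $z''=0$. So all $l_i$ vanish. We
may then replace $z''$ by a small positive multiple of the Perron vector of
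$K^{(2)}$. The new vector lies in $\Lambda$ and satisfies $z\le Kz$ and
$z\neq Kz$. In either case, normalizing gives \eqref{slack}.

Take
\begin{equation}\label{spaces}
H_s=C_s=\ell^2,\qquad A_i=\lambda_iI,\quad\text{where }
\lambda_i\in[l_i,L_i]\text{ and } z_{m+i}=\lambda_iz_i .
\end{equation}
The map $J\xi=(z_1\xi,\dots,z_m\xi)$ is a linear isometry of $\ell^2$ into
$H$, and $(J\xi)_s=z_s\xi$ for all $s\le 2m$. Fix a unit vector $e\in\ell^2$
and a $1$-Lipschitz function $d:\ell^2\to[0,\infty)$. Write $k_s=(Kz)_s$. If
$k_s=0$, so that $z_s=0$, put $F_s(u)=\alpha_su_s$. Otherwise put
\begin{equation}\label{hard}
\begin{gathered}
F_s(u)=\alpha_s\big[u_s-z_s\xi_s(u)-(k_s-z_s)\,d(\xi_s(u))\,e\big],\\
\xi_s(u)=\frac1{k_s}\sum_{j\sim s}K_{sj}u_j .
\end{gathered}
\end{equation}
The map $\xi\mapsto z_s\xi+(k_s-z_s)d(\xi)e$ is $k_s$-Lipschitz, and
$\xi_s(u)$ does not involve $u_s$. So this problem belongs to $\cP$. We claim
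that
\begin{equation}\label{zero}
\Gamma=J\big(d^{-1}(0)\big).
\end{equation}

Here \eqref{ssp} says that $F_s(x)=0$ for all $s$. We have
\[
F_s(J\xi)=-\alpha_s(k_s-z_s)d(\xi)e
\]
for all $s$, and $k_s>z_s$ for some $s$. It therefore remains only to show
that every solution $x$ lies in the range of $J$.

Let $M=\{i\in N_1:z_i>0\}$. Since $z\le Kz$ and $K_{ii}=0$, the set $M$ has at
least two elements. Hence $k_i>0$ for all $i\in N_1$. For
$j\in N_1\setminus M$, the equation $F_j(x)=0$ gives $x_j=\eta_je$ with
$\eta_j\ge0$. For $i\in M$ put $v_i=x_i/z_i$. The equation $F_i(x)=0$ becomes
\begin{equation}\label{markov}
v_i=\sum_{j\in M}\pi_{ij}v_j+\zeta_ie ,
\end{equation}
where
\[
\pi_{ij}=\frac{K_{ij}z_j}{k_i},\qquad
\zeta_i=\sum_{j\in N_1\setminus M}\frac{K_{ij}\eta_j}{k_i}
+\frac{k_i-z_i}{z_i}\,d(\xi_i(x))\ge0 .
\]
The matrix $\pi$ is stochastic and irreducible, so it has a positive
stationary vector $\mu$. Multiplying \eqref{markov} by $\mu_i$ and summing, we
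get $\sum_i\mu_i\zeta_i=0$. Thus all $\zeta_i$ vanish, and hence so do all
$\eta_j$. Now $v=\pi v$. The fixed vectors of $\pi$ in $\R^M$ are constant, so,
arguing in each coordinate of $\ell^2$, all $v_i$ equal one vector $\xi$. Hence
$x=J\xi$, and \eqref{zero} is proved. Taking for $d$ the distance to a
nonempty closed set gives the first assertion of (iii).

\medskip
\emph{Step 6: no Borel method converges.} Index an orthonormal basis $(e_u)$
of $\ell^2$ by $\N^{<\N}$. For a finite or infinite sequence $u$, let $|u|$ be
its length and $u|k$ its initial segment of length $k$. For such $u$ and a
tree $T$, put
\[
v_u=\sum_{k\in\N,\ 1\le k\le|u|}2^{-k}e_{u|k},\qquad
d_T(\xi)=\inf_{u\in T}\big(\|\xi-v_u\|+2^{-|u|}\big).
\]
The function $d_T$ is nonnegative and $1$-Lipschitz. The map
$(T,\xi)\mapsto d_T(\xi)$ is Borel, being a countable infimum of Borel
functions. Note also that
\begin{equation}\label{sep}
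\|v_u-v_{u'}\|\ge2^{-k}\qquad\text{if } |u|,|u'|\ge k\text{ and } u|k\ne u'|k .
\end{equation}

If $b$ is a branch of $T$, then $d_T(v_b)=0$. Conversely, if $d_T(\xi)=0$,
there are $u^n\in T$ with $|u^n|\to\infty$ and $v_{u^n}\to\xi$. By
\eqref{sep}, for each $k$ the segments $u^n|k$ are eventually constant. They
define a branch $b$ of $T$ with $\xi=v_b$. By \eqref{sep} again, different
branches give different points. Let $\Pi_T$ be the problem of Step 5 with
$d=d_T$. By \eqref{zero}, its solutions correspond bijectively to the branches
of $T$.

Run a Borel method on $\Pi_T$ with seed $\theta\in[0,1]$. The data
\eqref{spaces} do not depend on $T$, and the values \eqref{hard} are Borel in
$(T,u)$. By induction on $n$, the point $\hat x_n(T,\theta)$ is a Borel
function of $(T,\theta)$. A sequence in $H$ converges weakly exactly when it
is bounded and each of its countably many coordinates is a Cauchy sequence. So
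the set of pairs $(T,\theta)$ for which $\hat x_n$ converges weakly is Borel,
and the weak limit is a Borel function on it. Consequently
\[
E=\{(T,\theta):\ \hat x_n(T,\theta)\text{ converges weakly to a solution of }
\Pi_T\}
\]
is Borel. By Fubini's theorem, the set $\mathcal B$ of trees $T$ whose section
$\{\theta:(T,\theta)\in E\}$ has positive measure is Borel as well.

If $T$ has no branch, then $\Pi_T$ has no solution, and so
$T\notin\mathcal B$. By Lemma \ref{trees}, some tree $T$ with exactly one
branch lies outside $\mathcal B$. Then $\Pi_T$ is the problem required in
(iii).
\end{proof}

If $\tau_*\le0$, the choice \eqref{spaces}--\eqref{hard} with $d=0$ and any
normalized $z\in\Lambda$ satisfying $z\le Kz$ gives a problem solved by every
$J\xi$. Thus $\tau_*>0$ holds exactly when no problem in $\cP$ has two
solutions.

The next theorem shows that $\tau_*$ also governs the best possible rate. Its
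proof uses two classical devices: a chain problem with a geometrically
decaying solution \cite[Section 2.1.4]{nes}, and the rotation argument of
Nemirovsky \cite{nem}. The new point is to fit one such chain to all $2m$
inequalities at once.

\begin{thm}\label{lower}
Suppose that $0<\tau_*<1/2$. For every deterministic method and every $n\ge0$
there is a problem in $\cP$, with affine mappings and a unique solution $x^*$,
such that $\|x^*\|=1$ and
\[
\|\hat x_n-x^*\|\ge(1-2\tau_*)^{2n+2}.
\]
\end{thm}

\begin{proof}
Put $\tau=\tau_*$ and $q=1-2\tau$. Take $z\in\Lambda$ satisfying \eqref{tau}
and $\sum_{i\in N_1}z_i^2=1$. Define the spaces, the operators $A_i$ and the
isometry $J$ as in Step 5. Let $e_0,e_1,\dots$ be the standard basis of
$\ell^2$, let $Se_k=e_{k+1}$ be the shift, and put
\[
c=\sqrt{1-q^2},\qquad\xi=c\sum_{k\ge0}q^ke_k .
\]
Then
\begin{equation}\label{shift}
\|\xi\|=1,\qquad S\xi=q^{-1}(\xi-ce_0),\qquad S^*\xi=q\xi .
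\end{equation}

If $\chi_s<2$, then $qz_s\le(1-\tau\chi_s)z_s\le(Kz)_s$. Choose
$\theta_s\in[0,1]$ with $\theta_s(Kz)_s=qz_s$, and put
\[
F_s(u)=\alpha_s\Big[u_s-\theta_sS\sum_{j\sim s}K_{sj}u_j-cz_se_0\Big].
\]
If $\chi_s\ge2$, let $\eta_s=\min\{1,\tau\chi_s\}$ and
$\zeta_s=\eta_s/(q^{-1}-q)$. By \eqref{tau} we can choose $\theta_s\in[0,1]$
with $\theta_s(Kz)_s=(1-\eta_s)z_s$. Put
\[
F_s(u)=\alpha_s\Big[u_s-\zeta_s(S-S^*)u_s-\theta_s\sum_{j\sim s}K_{sj}u_j
-\frac{c\zeta_sz_s}{q}\,e_0\Big].
\]
In the second case $q^{-1}-q\ge2(1-q)=4\tau$, so $\zeta_s\le\chi_s/4$. As
$S-S^*$ is skew-adjoint,
\[
\|I-\zeta_s(S-S^*)\|^2\le1+4\zeta_s^2\le\chi_s^2 .
\]
So in both cases the conditions of Definition \ref{class} hold. Substituting
\eqref{shift} gives $F_s(J\xi)=0$ for all $s$.

For an orthogonal operator $U$ with $Ue_0=e_0$, let $\Pi_U$ be the problem
obtained on replacing $S$ by $USU^*$. It lies in $\cP$ and has the solution
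$JU\xi$, which is unique by Theorem \ref{main}(i). The answer to an evaluation
depends on $U$ only through one vector $UWU^*v$, where $W\in\{S,S-S^*\}$ and
$v\in\ell^2$ are determined by the query. Put
$V_k=\operatorname{span}\{e_0,\dots,e_k\}$, and note that
$WV_k\subseteq V_{k+1}$.

We construct orthogonal operators $U_0=I,U_1,\dots,U_n$, all fixing $e_0$,
such that the first $k$ queries and answers are the same on all problems
$\Pi_U$ with $U=U_k$ on $V_{2k}$. Given $U_k$, the next query is determined,
and so are its $W$ and $v$. Choose an orthogonal $U_{k+1}$ that equals $U_k$ on
$V_{2k}$ and satisfies $v\in U_{k+1}V_{2k+1}$. This is done by sending
$e_{2k+1}$ to the direction of the component of $v$ orthogonal to
$U_kV_{2k}$, if that component is nonzero. If $U=U_{k+1}$ on $V_{2k+2}$, then
$U^*v=U_{k+1}^*v\in V_{2k+1}$, and hence $UWU^*v=U_{k+1}WU_{k+1}^*v$. This
completes the induction.

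The reported point $\hat x_n$ is the same for all $U$ that equal $U_n$ on
$V_{2n}$. Choose such a $U$ with $J^*\hat x_n\in UV_{2n+1}$. For $x^*=JU\xi$
we have $\|x^*\|=1$ and
\[
\|\hat x_n-x^*\|\ge\|J^*\hat x_n-U\xi\|
\ge\operatorname{dist}(\xi,V_{2n+1})=q^{2n+2}.\qedhere
\]
\end{proof}

We record three consequences. For $0<\varepsilon<1$, let $N(\varepsilon)$ be
the least $n$ for which some deterministic method achieves
$\|\hat x_n-x^*\|\le\varepsilon$ on every problem in $\cP$ that has a solution
$x^*$ with $\|x^*\|\le1$.

\begin{cor}\label{complexity}
If $0<\tau_*\le1/4$, then
\[
\frac1{6\tau_*}\log\frac1\varepsilon-1\le N(\varepsilon)\le
\frac{64m}{\tau_*}\log\frac1\varepsilon+c_0 ,
\]
where $c_0$ depends only on the constants defining $\cP$. Algorithm \ref{alg}
achieves the upper bound.
\end{cor}

\begin{proof}
The lower bound follows from Theorem \ref{lower}, since
$-\log(1-2\tau)\le3\tau$ for $0\le\tau\le1/4$. For the upper bound, apply
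Theorem \ref{main}(i) with $x^0=0$, $\tau=\tau_*/2$ and $p$ so large that
$\delta\ge1/2$. By \eqref{norms}, $\|x^n-x^*\|\le c_1e^{-\tau_*n/16}$, where
$c_1$ depends only on the constants. Each iteration uses $4m$ evaluations.
\end{proof}

Now let $m=2$, and put
\[
\kappa_1=K_{12},\qquad\kappa_2=K_{21},\qquad
\kappa_3=K_{34},\qquad\kappa_4=K_{43}.
\]
In the notation of \cite{kaz} these numbers are $\epsilon_1/\alpha_1$,
$\epsilon_2/\alpha_2$, $\nu_1/\sigma_1$ and $\nu_2/\sigma_2$.

\begin{cor}\label{two}
For $m=2$, a Borel method that converges to a solution of every solvable
problem in $\cP$ exists if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $\kappa_1\kappa_2<1$;
\item[(b)] $\kappa_1\kappa_4L_1<l_2$;
\item[(c)] $\kappa_2\kappa_3L_2<l_1$;
\item[(d)] $\kappa_3\kappa_4<1$ and $l_1+l_2>0$;
\item[(e)] $\kappa_1\kappa_2\le1$ and $\kappa_3\kappa_4\le1$.
\end{enumerate}
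With the parameters of Theorem \ref{main}, Algorithm \ref{alg} converges
strongly in each case, and linearly in cases {\rm(a)--(d)}.
\end{cor}

\begin{proof}
Since $r_1^2=\kappa_1\kappa_2$ and $r_2^2=\kappa_3\kappa_4$, case (e) is the
second alternative in \eqref{cond}. It remains to show that a nonzero
$z\in\Lambda$ with $z\le Kz$ exists exactly when (a)--(d) all fail. Any such
$z$ has $z_1,z_2>0$ and $z_1/z_2\in[1/\kappa_2,\kappa_1]$.

If $l_1=l_2=0$, then (b)--(d) fail and we may take $z_3=z_4=0$. So $z$ exists
exactly when (a) fails.

If $l_1+l_2>0$, then necessarily $z_3,z_4>0$ and
$z_3/z_4\in[1/\kappa_4,\kappa_3]$. The two intervals are nonempty exactly when
(a) and (d) fail. In that case the quotient $(z_3/z_4)/(z_1/z_2)$ can take any
value in $[1/(\kappa_1\kappa_4),\kappa_2\kappa_3]$. The pair $(z_3,z_4)$ can
be rescaled so that $z\in\Lambda$ exactly when this quotient lies in
$[l_1/L_2,L_1/l_2]$, where $L_1/0=\infty$. These two ranges meet exactly when
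(b) and (c) fail.
\end{proof}

\begin{cor}
For the systems \eqref{svip} satisfying Definition \ref{class}{\rm(i),(ii)},
a Borel method that converges to a solution of every solvable system exists if
and only if $r_1\le1$.
\end{cor}

\begin{proof}
Add constants for a second level, with $r_2<1$ and all $l_i=0$. If $r_1\le1$,
apply Theorem \ref{main}(ii) with $H_s=\{0\}$ for $s\in N_2$. If $r_1>1$, use
Steps 5 and 6 with $z=(z',0)$, where $z'$ is the normalized Perron vector of
$K^{(1)}$. Then $A_i=0$, and the second level neither depends on $T$ nor
restricts $x$.
\end{proof}

\begin{rem}
The proof of \cite[Theorem 3.1]{kaz} rests on the inequalities
\[
e_1\theta_1+\rho e_3<1,\qquad e_2\theta_2+\rho e_4<1,
\]
in the notation used there. The conditions on $\rho$ printed in that theorem
are their squared form, and must be read together with $\rho p_i<q_i$. Since
$e_1,e_2\ge1$, $e_3\ge\epsilon_2$, $e_4\ge\epsilon_1$ and
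$\theta_i\ge1-\rho\alpha_i$, these inequalities force $\epsilon_2<\alpha_1$
and $\epsilon_1<\alpha_2$. So that theorem concerns a proper part of case (a).
Case (a) places no restriction on the Lipschitz constants in the own
variables, or on the constants of the second level.

After a change of weights, the existence of a convergent method in cases (a)
and (e) can also be deduced from the theory of monotone problems. The new
content of Theorems \ref{main} and \ref{lower} lies in the cases that use both
levels, in the necessity of \eqref{cond}, and in the optimal rate.
\end{rem}

\begin{rem}\label{example}
Let $m=2$, $H_s=C_s=\R$, $A=B=I$, $l_i=L_i=1$, and
\begin{align*}
F(x,y)&=x-y/2,& G(x,y)&=y-8\sin x,\\
f(u,v)&=u-8\sin v,& g(u,v)&=v-u/2 .
\end{align*}
Here $\kappa_1\kappa_2=\kappa_3\kappa_4=4$, so the small-gain condition fails
on both levels. But $\kappa_1\kappa_4=1/4$, so (b) holds, and Algorithm
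\ref{alg} converges linearly to the unique solution, which is the origin.

Let $\Phi$ be either $(F,G)$ or $(f,g)$. Its Jacobian at the origin has an
eigenvector $h$ with eigenvalue $-1$. In every inner product on $\R^2$ we
therefore have $\ip{\Phi(th)}{h}=-t\|h\|^2+o(t)$. So the origin is not a Minty
point of $\Phi$. Comparing the points $\pm th$ shows that $\Phi$ is not
quasimonotone either, and hence neither pseudomonotone nor monotone.
\end{rem}

\begin{rem}
Theorem \ref{main}(iii) and Theorem \ref{lower} are worst-case statements over
all spaces and all operators $A_i$ obeying the given bounds. We have not
determined the exact condition for one prescribed tuple of operators $A_i$.
Nor have we decided whether Theorem \ref{lower} extends to randomized methods.
\end{rem}

\end{document}
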